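# Which sensitivity indices can a model based on ANOVA kernels have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sobol indices of a best predictor built on a product of kernels $1+k_0^i$, with $k_0^i$ of zero mean, are given by a closed formula. We study the range of this formula when the $n$ design points and the observations are arbitrary. For a class of finitely smooth kernels containing the half-integer Matérn kernels, the indices are close in transport distance to a mixture of polynomially many index distributions of one-point models, and every such mixture is nearly attained. Consequently, in any dimension, all but $O(\log n)$ total indices lie near intervals that are fixed by the kernel. The Gaussian kernel behaves in the opposite way: $O(d^2\log d)$ points can produce the total indices of any function of $d$ variables, to any fixed accuracy.

## 1. Introduction

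When a function of $d$ variables can only be evaluated $n$ times, its sensitivity indices are commonly replaced by those of a kernel model. Durrande, Ginsbourger, Roustant and Carraro [6] designed kernels for which the latter are explicit. In this article we ask which indices can come out of their construction, as the design and the observations vary freely.

We first recall the construction and state the question. We then study one-dimensional kernels, pass to sums of products, and describe the attainable indices. The Gaussian kernel is treated last.

### 1.1. Sensitivity indices as a probability distribution

Let $\mu_1\otimes\dots\otimes\mu_d$ be a product of probability measures on $[0,1]^d$, and let $\|\cdot\|$ denote the $L^2$ norm. A function $f\neq0$ has an orthogonal ANOVA representation $f=\sum_I f_I$, indexed by the subsets of $\{1,\dots,d\}$. We call the probability distribution
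$$\pi_f(I)=\|f_I\|^2/\|f\|^2$$
the *table* of $f$, and we put $\tau_i=\sum_{I\ni i}\pi_f(I)$. For nonconstant $f$, the Sobol indices and the total Sobol indices are
$$S_I=\frac{\pi_f(I)}{1-\pi_f(\emptyset)}\quad(I\neq\emptyset),\qquad S_i^{\rm tot}=\frac{\tau_i}{1-\pi_f(\emptyset)} .$$

Two tables are compared on a set $G$ of variables by the transport distance
$$W_G(\pi,\pi')=\min\ \mathbb E\,|(I\triangle I')\cap G|,$$
where the minimum is over couplings of $I\sim\pi$ and $I'\sim\pi'$. We write $W$ when $G$ contains all variables. This quantity is jointly convex, satisfies the triangle inequality, and dominates $\sum_{i\in G}|\tau_i-\tau_i'|$. It is at most $|G|\,\mathrm{TV}(\pi,\pi')$, where $\mathrm{TV}(\pi,\pi')=\frac12\sum_I|\pi(I)-\pi'(I)|$.

The proofs use complex-valued functions. Let $\sin(f,g)$ be the distance from $f/\|f\|$ to $\mathbb Cg$. The difference of the projections onto $\mathbb Cf$ and $\mathbb Cg$ has eigenvalues $\pm\sin(f,g)$, whence
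$$\mathrm{TV}(\pi_f,\pi_g)\le\sin(f,g).\tag{1}$$

### 1.2. ANOVA kernels and their models

Let $k$ be a continuous symmetric positive definite kernel on $[0,1]$. Write $\mu(g)=\int g\,d\mu$ and $R(x)=\mu(k(x,\cdot))$, and assume $\mu(R)>0$. The zero mean kernel of [6] is
$$k_0(x,y)=k(x,y)-R(x)R(y)/\mu(R).$$
Given one such kernel for each variable, and weights $\gamma_i>0$, we set
$$K(\mathbf x,\mathbf y)=\prod_{i=1}^d s^i_{x_i}(y_i),\qquad s^i_x=1+\gamma_ik_0^i(x,\cdot).$$
The kernel $K^*_{ANOVA}$ of [6] corresponds to $\gamma_i=1$. The functions $s_x^i$ will be called *sections*.

An *$n$-point model* is a nonzero function $m=\sum_{j=1}^nc_jK(\mathcal X_j,\cdot)$ with $\mathcal X_j\in[0,1]^d$ and $c\in\mathbb R^n$. The best predictors for interpolation and for regularization have this form. Conversely, $m$ is the best predictor for the observations $(\mathrm K+\lambda\mathrm I)c$, where $\mathrm K$ is the Gram matrix and $\lambda\ge0$ is the regularization parameter.

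The table $\pi_{\mathbf z}$ of the one-point model $K(\mathbf z,\cdot)$ is a product distribution. It includes the variables independently, with probabilities $\theta_i(z_i)$, where
$$\theta_i(x)=\frac{\gamma_i^2\|k_0^i(x,\cdot)\|^2}{1+\gamma_i^2\|k_0^i(x,\cdot)\|^2}.$$
We denote the range of $\theta_i$ by $[\theta_i^-,\theta_i^+]$.

### 1.3. The range of the indices

If the $n$ basis functions were nearly orthogonal in every ANOVA subspace, $\pi_m$ would be close to a mixture of one-point tables. But design points may share coordinates or cluster, and the coefficients $c_j$ are unbounded. The question is how much cancellation can achieve. Our main result, Proposition 4, shows that for finitely smooth kernels the mixture description survives until $n$ is exponential in $d$. Proposition 6 shows that it fails for the Gaussian kernel already with $O(d\log d)$ points.

The closest work we know is that of Hoyt and Owen [12], who study the mean dimension of a single radial basis function. They point out that combinations with large coefficients of opposite signs may behave differently. The indices of Gaussian process sample paths are studied in [10], and limitations of rotation invariant kernels on random designs in [5, 9].

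Arbitrary points and coefficients are allowed in the lower bounds for quadrature of [11, 14, 18]. These control the correlation of an $n$-term sum with one product function, which here corresponds to the single entry $\pi_m(\emptyset)$. We describe the whole table, with the exact endpoints $\theta_i^\pm$.

## 2. Sections of one-dimensional kernels

### 2.1. A finite smoothness hypothesis

Let $H^p$ be the Sobolev space on $[0,1]$. Let $\mathring H^p$ be the subspace of functions whose derivatives of order $0,\dots,p-1$ vanish at $0$ and $1$. Denote by $T$ and $T_0$ the integral operators on $L^2(\mu)$ with kernels $k$ and $k_0$. For an integer $p\ge2$ and a number $M\ge1$, we consider the following hypothesis.

**H 1.** *The measure $\mu$ has a density bounded below by $1/M$, and*

1. *$\|T_0\phi\|_{H^p}\le M\|\phi\|$ for all $\phi\in L^2(\mu)$;*
2. *every $g\in\mathring H^p$ with $\mu(g)=0$ equals $T_0\phi$ for some $\phi$ with $\|\phi\|\le M\|g\|_{H^p}$;*
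3. *$\|k_0(x,\cdot)\|\ge1/M$ for all $x$.*

Until Section 5, every pair $(k^i,\mu_i)$ satisfies H1 with the same $p$ and $M$. The letter $C$ denotes constants depending only on $(p,M)$, and $a\ge1$ denotes exponents depending only on $p$. Their values may change from line to line. They never depend on $d$, $n$ or the weights.

**Example 1.** Let $\mu$ have a density $h$ bounded above and away from zero. Since $R=T1$ and $T_0\phi=T\phi-\mu(T\phi)R/\mu(R)$, it suffices to check the first two conditions for $T$. By continuity, the third holds as soon as no $k_0(x,\cdot)$ vanishes identically.

The Matérn kernel of smoothness $r-\frac12$, with $r\ge1$ an integer, is a multiple of the integrable fundamental solution of $(\omega^2-\partial^2)^r$ on $\mathbb R$. Hence $T$ maps $L^2$ boundedly into $H^{2r}$. A function $g\in\mathring H^{2r}$, extended by zero, is the image of a fixed multiple of $h^{-1}(\omega^2-\partial^2)^rg$. Moreover $k_0(x,x)=\iint k\,d\xi\,d\xi$ for the nonzero measure $\xi=\delta_x-R(x)\mu/\mu(R)$, and this is positive because the spectral density is positive. So H1 holds with $p=2r$, uniformly for $\omega$ in a compact subset of $(0,\infty)$.

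For $k(x,y)=1+\min(x,y)$ we have $(T\phi)''=-h\phi$, and $T(-g''/h)=g$ for $g\in\mathring H^2$. The piecewise linear function $k(x,\cdot)$ is not a multiple of $R$, because $R''=-h$. So H1 holds with $p=2$.

These cover two of the three kernels compared in Example 3 of [6]. The third is the Gaussian kernel.

### 2.2. Separating a function from the sections

We equip matrices with the Frobenius norm $\|\cdot\|_2$ and put $N=2p+1$.

**Proposition 1.** *Let $0<\delta<1$, and let $\psi\in L^2(\mu)$ be a unit vector with $\sin(\psi,s_x)\ge\delta$ for all $x\in[0,1]$. There is a linear map $A:L^2(\mu)\to\mathbb C^{N\times N}$ such that $A\psi$ is the identity matrix, every $As_x$ is singular, and $\|A\|\le\Lambda(\delta):=C\delta^{-a}$.*

*Proof.* Call a quantity *moderate* if it is at most $C\delta^{-a}$. Dividing by $\max(1,\gamma)$, we may take $s_x=\alpha+\beta k_0(x,\cdot)$ with $\alpha,\beta>0$ and $\max(\alpha,\beta)=1$.

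The *symbol* of a bounded linear form $\ell$ is the function $\hat\ell(x)=\ell(s_x)$. If $\ell(v)=\mu(\phi v)$, then $\hat\ell=\alpha\mu(\phi)+\beta T_0\phi$. From H1, the identity $T_01=0$ and the embedding $H^p\subset C^1$, we obtain three facts.

- (a) $\|\hat\ell\|_{H^p}\le C\|\ell\|$. If $\hat\ell$ has a zero, then $\|\hat\ell\|_{H^p}\le C\beta\|\ell\|$.
- (b) Every zero mean $g\in\mathring H^p$ is the symbol of a form of norm at most $M\beta^{-1}\|g\|_{H^p}$.
- (c) $\|s_x\|\ge1/M$ and $\|s_x-s_y\|\le C|x-y|$.

We first construct a form that vanishes at $\psi$ and whose symbol has no zero. By Ball's complex plank theorem [2], for any unit vectors $v_1,\dots,v_r$ of a complex Hilbert space there is a unit vector $v$ with $|\langle v_j,v\rangle|\ge r^{-1/2}$ for all $j$. Apply it in $\psi^\perp$ to the normalized projections of $s_{1/r},\dots,s_{r/r}$. Before normalization these have norm at least $\delta/M$. The symbol $f$ of $\langle\cdot,v\rangle$ therefore satisfies
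$$|f|\ge\frac{\delta}{M\sqrt r}-\frac Cr\quad\text{on }[0,1].$$
For a suitable $r$ of order $\delta^{-2}$ this gives $|f|\ge\delta^2/C$. Thus $\|1/f\|_{H^p}$ is moderate.

Let $u$ be the symbol of $\langle\cdot,\psi\rangle$. Set $c_j=u(0)/f(0)$ for $1\le j\le p$, and $c_j=u(1)/f(1)$ for $p<j\le2p$. Then $u_j=u-c_jf$ is the symbol of a form of moderate norm that equals $1$ at $\psi$. Define
$$t_0=1,\qquad t_j=u_1\cdots u_j/f^j,\qquad g=u_{2p}t_{2p-1}.$$
At each endpoint, $p$ factors of $g$ vanish, so $g\in\mathring H^p$ by the Leibniz rule. Since $H^p$ is an algebra and each $u_j$ has a zero, (a) shows that $\beta^{-2}\|g\|_{H^p}$ is moderate.

The mean of $g$ must still be corrected. In a fixed three-dimensional space of smooth functions with compact support in $(0,1)$, choose $b$ with $\mu(b)=\mu(\bar ub)=0$ and $\mu(|b|^2)=1$. Then $\|b\|_{H^p}\le C$. The functions
$$g_1=g-\mu(g)|b|^2,\qquad g_2=\beta^{-1}\mu(g)\,b,\qquad g_3=\beta u\bar b$$
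belong to $\mathring H^p$ and have zero mean. By (b), they are symbols of forms of moderate norm. With $t_*=\beta\bar b$, the following $N$ identities hold on $[0,1]$:
$$\begin{aligned}
u_jt_{j-1}-ft_j&=0\qquad(1\le j\le2p-1),\\
ut_*-g_3t_0&=0,\\
u_{2p}t_{2p-1}-g_1t_0-g_2t_*&=0.
\end{aligned}$$

Read them as a linear system in the unknowns $(t_0,\dots,t_{2p-2},t_*,t_{2p-1})$, in this order. Replacing each symbol in its matrix by the corresponding form defines a linear map $A'$ of moderate norm. Each $A's_x$ is singular, since the system has a solution with $t_0=1$.

The only nonzero entries above the diagonal come from $f$, whose form vanishes at $\psi$. So $A'\psi$ is lower triangular with unit diagonal, and its inverse has moderate norm. Take $Aw=(A'\psi)^{-1}A'w$. ∎

Encoding a computation as a singular matrix of linear forms is the idea behind Valiant's determinantal representations [17]. Here it is carried out within the boundary and zero mean constraints, with bounds that are uniform in $\gamma$. From now on we assume, as we may, that $\Lambda(\delta)\ge1/\delta$.

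## 3. Sums of products of sections

An *$n$-term function* of a set $V$ of variables is a complex linear combination of $n$ products $\bigotimes_{i\in V}s^i_{x_i}$.

Let $\Psi$ be such a function, of norm one. For $J\subset V$, regard $\Psi$ as the kernel of an integral operator from functions of $\mathbf x_{V\setminus J}$ to functions of $\mathbf x_J$, and put $\rho_J=\Psi\Psi^*$. This is a positive operator of trace one and rank at most $n$. It satisfies $\operatorname{tr}(\rho_JP)=\langle P\Psi,\Psi\rangle$ for operators $P$ acting on the variables in $J$. Its nonzero eigenvalues are those of $\rho_{V\setminus J}$. We write $\rho_i$ for $\rho_{\{i\}}$.

If $\rho_i$ has an eigenvalue close to one, the corresponding eigenvector is nearly a factor of $\Psi$. We show that most such factors are close to sections. We then show how to remove the variables that do not factor out.

### 3.1. Variables that nearly factor out

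**Proposition 2.** *Let $\Lambda=\Lambda(\delta)$ and $\eta=1/(4\Lambda^2)$. Let $B$ be the set of variables $i$ for which $\rho_i$ has an eigenvalue at least $1-\eta$ whose unit eigenvector $\psi_i$ satisfies $\sin(\psi_i,s^i_x)\ge\delta$ for all $x$. Then $|B|\le16\Lambda^4\log n$.*

*Proof.* For $i\in B$, let $A_i$ be the map of Proposition 1 divided by $\Lambda$. Define operators $0\le P_i,Q_i\le1$ by
$$\langle P_iv,v\rangle=\tfrac1N|\operatorname{tr}A_iv|^2,\qquad\langle Q_iv,v\rangle=\big(1-\tfrac1N\big)\|A_iv\|_2^2 .$$
Then $\langle(P_i-Q_i)\psi_i,\psi_i\rangle=\Lambda^{-2}=4\eta$, so
$$\operatorname{tr}\rho_i(P_i-Q_i)\ge4\eta(1-\eta)-\eta\ge2\eta.\tag{2}$$

Let $\Phi$ be an $n$-term function of the variables $J\subset B$. The matrix $X=(\bigotimes_JA_i)\Phi$ is a sum of $n$ Kronecker products of singular matrices, so its rank is at most $n(N-1)^{|J|}$. The inequality $|\operatorname{tr}X|^2\le\operatorname{rank}(X)\|X\|_2^2$ gives
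$$\Big\langle\bigotimes_JP_i\,\Phi,\Phi\Big\rangle\le n\Big\langle\bigotimes_JQ_i\,\Phi,\Phi\Big\rangle .$$

Apply this to the function obtained from $\bigotimes_{B\setminus J}(1-\eta Q_i)^{1/2}\Psi$ by freezing the variables outside $J$. Integrate over those variables, multiply by $\eta^{|J|}$, and sum over $J\subset B$. The operators on the right add up to the identity, and we obtain
$$\Big\langle\bigotimes_{i\in B}\big(1+\eta(P_i-Q_i)\big)\Psi,\Psi\Big\rangle\le n.$$

The factors act on different variables, so they commute. We use Jensen's inequality for their joint spectral measure, then $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, and finally (2):
$$\log n\ge\sum_{i\in B}\operatorname{tr}\rho_i\log\big(1+\eta(P_i-Q_i)\big)\ge\eta^2|B|.\qquad∎$$

The same inequality between trace and rank underlies the Schmidt number criterion of Terhal and Horodecki [16] and the quadrature bounds of [11, 18].

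### 3.2. Removing the other variables

Let $\operatorname{Ent}(\sigma)=-\operatorname{tr}\sigma\log\sigma$, and define
$$\mathcal E(\Psi)=2^{-|V|}\sum_{J\subset V}\operatorname{Ent}(\rho_J)\in[0,\log n].$$

We use two standard inequalities for positive operators of trace one and finite rank. Here $\|\cdot\|_1$ is the trace norm. The quantum Pinsker inequality [19] gives, for a random $\sigma$ with finitely many values,
$$\operatorname{Ent}(\mathbb E\sigma)-\mathbb E\operatorname{Ent}(\sigma)\ge\tfrac12\,\mathbb E\|\sigma-\mathbb E\sigma\|_1^2.\tag{3}$$
The Powers–Størmer inequality [15] states that $\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\le\|\sigma-\sigma'\|_1$.

**Proposition 3.** *Suppose that all eigenvalues of $\rho_i$ are at most $1-\eta$, where $\eta>0$. There is a random unit $n$-term function $Z$ of the variables $V\setminus\{i\}$, with finitely many values, such that for every bounded positive operator $P$ acting on these variables:*

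1. *$\mathbb E\langle PZ,Z\rangle=\langle P\Psi,\Psi\rangle$;*
2. *$\mathbb E\big[\langle PZ,Z\rangle^2\big]\le12\eta^{-2}\langle P\Psi,\Psi\rangle^2$;*
3. *$\mathbb E\,\mathcal E(Z)\le\mathcal E(\Psi)-\eta/36$.*

*Proof.* Write the singular value decomposition $\Psi=\sum_j\sqrt{\kappa_j}\,e_j\otimes\Phi_j$, where the $e_j$ are functions of $x_i$ and $\kappa_1\ge\kappa_2\ge\dots>0$. Each $\Phi_j$ is a multiple of $\int\bar e_j\Psi\,d\mu_i$. So every linear combination of the $\Phi_j$ is an $n$-term function.

The sum $\kappa$ of the $\kappa_j$ with even index satisfies $\eta/2\le\kappa\le1/2$. With independent uniform signs $\epsilon_j$, define the orthonormal vectors
$$U_0=\kappa^{-1/2}\sum_{j\ \rm even}\epsilon_j\sqrt{\kappa_j}\,\Phi_j,\qquad U_1=(1-\kappa)^{-1/2}\sum_{j\ \rm odd}\epsilon_j\sqrt{\kappa_j}\,\Phi_j .$$
Given the signs, let $Y$ be uniform on the six vectors $U_0$, $U_1$ and $(U_0+\zeta U_1)/\sqrt2$ with $\zeta^4=1$. Independently, take $Z=Y$ with probability $2\kappa$, and $Z=U_1$ otherwise.

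Put $y_l=\langle PU_l,U_l\rangle$. Given the signs, $\langle PZ,Z\rangle$ has mean $\kappa y_0+(1-\kappa)y_1$. The expectation of this is $\sum_j\kappa_j\langle P\Phi_j,\Phi_j\rangle=\langle P\Psi,\Psi\rangle$, which is the first claim.

We also have $\langle PZ,Z\rangle\le y_0+y_1$, and expanding the fourth moment of a sum with random signs gives $\mathbb Ey_l^2\le3(\mathbb Ey_l)^2$. Hence
$$\mathbb E\big[\langle PZ,Z\rangle^2\big]\le3(\mathbb Ey_0+\mathbb Ey_1)^2\le3\kappa^{-2}\langle P\Psi,\Psi\rangle^2,$$
which gives the second claim.

For the third, split $V\setminus\{i\}$ into two parts $J$ and $J'$. Regard functions of these variables as operators from the $J'$ side to the $J$ side. Fix the signs and put $\Delta=\frac12\|U_0^*U_0-U_1^*U_1\|_1\le1$. By polar decomposition and the Powers–Størmer inequality,
$$\|U_0U_1^*\|_1\ge\operatorname{tr}\big(|U_0||U_1|\big)=1-\tfrac12\big\||U_0|-|U_1|\big\|_2^2\ge1-\Delta .$$

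For two of the six values of $Y$, the operator $Y^*Y$ is at distance $\Delta$ from its mean in trace norm. For the other four, $YY^*$ differs from its mean by $\pm\operatorname{Re}(U_0U_1^*)$ or $\pm\operatorname{Im}(U_0U_1^*)$, the Hermitian real and imaginary parts. Since $YY^*$ and $Y^*Y$ have the same entropy, two applications of (3) give, conditionally on the signs,
$$\operatorname{Ent}(\mathbb EY^*Y)+\operatorname{Ent}(\mathbb EYY^*)-2\,\mathbb E\operatorname{Ent}(YY^*)\ge\frac{\Delta^2}6+\frac{(1-\Delta)^2}{12}\ge\frac1{18}.$$

By the first claim, $\rho_J=\mathbb EZZ^*$, and $\rho_{J'}$ is the complex conjugate of $\mathbb EZ^*Z$. Also $\operatorname{Ent}(\rho_{J'})=\operatorname{Ent}(\rho_{J\cup\{i\}})$. Concavity of the entropy now yields
$$\operatorname{Ent}(\rho_J)+\operatorname{Ent}(\rho_{J\cup\{i\}})\ge2\,\mathbb E\operatorname{Ent}(ZZ^*)+2\kappa/18 .$$
Averaging over $J\subset V\setminus\{i\}$ and dividing by two gives $\mathcal E(\Psi)\ge\mathbb E\,\mathcal E(Z)+\kappa/18$. ∎

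Conditioning on a few variables in order to decouple the others, with entropy as a budget, is a known idea; see Brandão and Harrow [4] and Austin [1]. The product structure of tensors having low rank across every partition is studied in [8] under additional assumptions. For our purpose it is essential that Proposition 3 does not depend on the dimension of the spaces $L^2(\mu_i)$.

## 4. The attainable sensitivity indices

### 4.1. Mixtures of one-point tables

**Proposition 4.** *Under H1, let $m$ be an $n$-point model, $G$ a set of variables and $0<\varepsilon<1$. There are $q\le n^{C\varepsilon^{-a}}$ points $\mathbf z_1,\dots,\mathbf z_q$ of $[0,1]^d$ such that*
$$W_G\Big(\pi_m,\ \frac1q\sum_{l=1}^q\pi_{\mathbf z_l}\Big)\le\varepsilon|G|+C\varepsilon^{-a}\log n .$$

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. Put $\Lambda=\Lambda(\varepsilon)$ and $\eta=1/(4\Lambda^2)$, so that $2\sqrt\eta\le\varepsilon$.

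*Step 1: removing variables.* Start from $\Psi_0=m/\|m\|$ and $V_0=\{1,\dots,d\}$. At time $t$, look for $i\in G\cap V_t$ such that the operator $\rho_i$ of $\Psi_t$ has all its eigenvalues below $1-\eta$. If there is one, apply Proposition 3 to the smallest such $i$, obtaining a function $\Psi_{t+1}$ of $V_{t+1}=V_t\setminus\{i\}$. Otherwise keep $\Psi_t$ and $V_t$ unchanged.

Let $\nu$ be the total number of removals. Since $0\le\mathcal E\le\log n$, the third claim of Proposition 3 gives
$$\mathbb E\nu\le36\eta^{-1}\log n.\tag{4}$$

*Step 2: the table of the final function.* Fix a realization, and let $G'=G\cap V_\nu$. For $i\in G'$, let $\psi_i$ be the leading unit eigenvector of $\rho_i$, and put $\vartheta_i=\|\psi_i-\mu_i(\psi_i)\|^2$. By Proposition 2 and (1), we can choose $\mathbf z\in[0,1]^d$ such that $|\vartheta_i-\theta_i(z_i)|\le\varepsilon$ for all but $16\Lambda^4\log n$ elements of $G'$.

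Draw $I$ from $\pi_{\Psi_\nu}$. Let $\xi_i$ be the indicator of $i\in I$, and let $\hat\xi_i$ be its conditional mean given the $\xi_j$ with $j\in G'$, $j<i$.

The leading term $\psi_i\otimes\Phi_1$ of the singular value decomposition satisfies $\sin(\Psi_\nu,\psi_i\otimes\Phi_1)\le\sqrt\eta$. Under the table of this term, $\xi_i$ is independent of the other indicators and has mean $\vartheta_i$. By (1), we get $\mathbb E[h\,(\xi_i-\vartheta_i)]\le2\sqrt\eta$ for every function $h$ of the other indicators with $|h|\le1$. Taking $h$ to be the sign of $\hat\xi_i-\vartheta_i$ gives $\mathbb E|\hat\xi_i-\vartheta_i|\le\varepsilon$.

Now generate the indicators of $G'$ under $\pi_{\Psi_\nu}$ and under $\pi_{\mathbf z}$ one after another, using the same uniform random numbers. This coupling shows that
$$W_{G'}(\pi_{\Psi_\nu},\pi_{\mathbf z})\le\sum_{i\in G'}\mathbb E|\hat\xi_i-\theta_i(z_i)|\le2\varepsilon|G|+16\Lambda^4\log n.\tag{5}$$

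*Step 3: restoring the removed variables.* Define random distributions on the subsets of $\{1,\dots,d\}$ by $\pi_0=\pi_m$ and
$$\pi_{t+1}(I)=\pi_t(I)\,\frac{\pi_{\Psi_{t+1}}(I\cap V_{t+1})}{\mathbb E_t\,\pi_{\Psi_{t+1}}(I\cap V_{t+1})},$$
where $\mathbb E_t$ is the expectation given the process up to time $t$, and $0/0=0$.

By the first claim of Proposition 3, the denominator is the marginal of $\pi_{\Psi_t}$ on $V_{t+1}$. It follows by induction that $\pi_t$ is a probability distribution whose marginal on $V_t$ is $\pi_{\Psi_t}$. The definition and the second claim give
$$\mathbb E\,\pi_t(I)=\pi_m(I),\qquad\mathbb E\big[\pi_t(I)^2\big]\le(12\eta^{-2})^t\,\pi_m(I)^2.\tag{6}$$

Let $L=\lceil36\log n/(\eta\varepsilon)\rceil$. By (4), $\nu>L$ has probability at most $\varepsilon$. When $\nu\le L$, the distance $W_G(\pi_L,\pi_{\mathbf z})$ exceeds the left side of (5) by at most $\nu$. Therefore
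$$\mathbb E\,W_G(\pi_L,\pi_{\mathbf z})\le3\varepsilon|G|+(16\Lambda^4+36\eta^{-1})\log n.\tag{7}$$

*Step 4: sampling.* Take $q=\lceil\varepsilon^{-2}(12\eta^{-2})^L\rceil\le n^{C\varepsilon^{-a}}$ independent copies of $(\pi_L,\mathbf z)$, and let $\bar\pi$ be the average of the copies of $\pi_L$. By (6), $\mathbb E|\bar\pi(I)-\pi_m(I)|\le\varepsilon\pi_m(I)$ for every $I$. Hence $\mathbb E\,W_G(\pi_m,\bar\pi)\le\varepsilon|G|$.

By (7) and convexity, the distance in the statement has expectation at most $4\varepsilon|G|+C\varepsilon^{-a}\log n$. Some realization achieves this bound, and we replace $\varepsilon$ by $\varepsilon/4$. ∎

Austin [1] decomposes distributions of small dual total correlation into mixtures of near-products, and also uses sampling to bound the number of terms. His factors are unconstrained. The restriction on the indices comes from the fact that ours must be one-point tables. The next proposition shows that there is essentially no other restriction.

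**Proposition 5.** *Let $\pi=\sum_{l=0}^{q-1}w_l\pi_{\mathbf z_l}$ be a mixture of one-point tables, and suppose $r=\lceil\log_2q\rceil\le d$. There is a model $m$ with at most $3q^3$ points such that $W(\pi_m,\pi)\le r$.*

*Proof.* Zero mean functions of $\mathring H^p$ take arbitrary values at three given interior points. By fact (b) in the proof of Proposition 1, the three corresponding sections are linearly independent. Their real span thus contains two orthonormal zero mean functions $e^i_0,e^i_1$. Writing $l_1,\dots,l_r$ for the binary digits of $l$, set
$$m=\sum_l\sqrt{w_l}\ \bigotimes_{i\le r}e^i_{l_i}\otimes\bigotimes_{i>r}\frac{s^i_{z_{l,i}}}{\|s^i_{z_{l,i}}\|}.$$
This model uses at most $3^rq\le3q^3$ points. The products of the first $r$ factors are orthonormal, so $\pi_m$ and $\pi$ have the same marginal on the last $d-r$ variables. ∎

Letting $\varepsilon$ tend slowly to zero, we obtain the answer to our question for large $d$. **Up to $o(d)$ in the distance $W$, the tables of models with $e^{o(d)}$ points are exactly the mixtures of $e^{o(d)}$ one-point tables.**

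### 4.2. Total indices and orders of interaction

**Corollary 1 of Proposition 4.** *For every $n$-point model, in any dimension, at most $C\varepsilon^{-a}\log n$ variables satisfy $\operatorname{dist}(\tau_i,[\theta_i^-,\theta_i^+])\ge\varepsilon$.*

*Proof.* Let $G$ be the set of these variables. Its distance $W_G$ from $\pi_m$ to any mixture of one-point tables is at least $\varepsilon|G|$. Apply Proposition 4 with $\varepsilon/2$. ∎

The intervals cannot be shortened, because one-point models attain all their values. The order $\log n$ cannot be lowered either: the model $\bigotimes_{i\le r}(s^i_{1/3}-s^i_{2/3})\otimes\bigotimes_{i>r}s^i_0$ has $2^r$ points and $\tau_1=\dots=\tau_r=1$.

Uniformity in the weights turns Proposition 4 into an exponential bound.

**Corollary 2 of Proposition 4.** *Under the table of an $n$-point model, each of the events*
$$|I|\ge\sum_i\theta_i^++\varepsilon d,\qquad|I|\le\sum_i\theta_i^--\varepsilon d$$
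*has probability at most $n^{C\varepsilon^{-a}}e^{-\varepsilon^2d}$.*

*Proof.* The function $m^t=\sum_Ie^{t|I|/2}m_I$ is an $n$-point model for the weights $e^{t/2}\gamma_i$. This change of weights multiplies the odds $\theta_i/(1-\theta_i)$ by $e^t$. Put
$$\varphi(t)=\log\sum_Ie^{t|I|}\pi_m(I),\qquad\varphi_+(t)=\sum_i\log(1-\theta_i^++\theta_i^+e^t).$$
Since $\varphi'(t)$ is the mean of $|I|$ under the table of $m^t$, Proposition 4 gives
$$\varphi'(t)\le\varphi_+'(t)+\varepsilon d/4+C\varepsilon^{-a}\log n.$$
Integrate from $0$ to $t=3\varepsilon$ and use Hoeffding's bound $\varphi_+(t)\le t\sum_i\theta_i^++dt^2/8$. Markov's inequality then bounds the first probability by $n^{C\varepsilon^{-a}}e^{-9\varepsilon^2d/8}$. The second is handled in the same way with $\theta_i^-$ and $t=-3\varepsilon$. ∎

We can now return to the usual normalization and to the kernel of [6].

**Corollary 3 of Proposition 4.** *Let all $\gamma_i=1$ and put $\theta_*=1/(1+M^2)$. Every nonconstant $n$-point model satisfies*
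$$\sum_{1\le|I|\le\theta_*d/2}S_I\le n^Ce^{-\theta_*^2d/4}.$$
*Moreover, $S_i^{\rm tot}$ is within $\varepsilon$ of $[\theta_i^-,\theta_i^+]$ for all but $C\varepsilon^{-a}\log(2n)$ variables.*

*Proof.* By H1, $\theta_i^-\ge\theta_*$. Corollary 2 bounds the probability that $|I|\le\theta_*d/2$ by $n^Ce^{-\theta_*^2d/4}$, and conditioning on $I\ne\emptyset$ can only decrease this probability. This proves the first assertion.

If this bound exceeds $\varepsilon/2$, then $d\le C\varepsilon^{-1}\log(2n)$ and the second assertion is trivial. Otherwise $0\le S_i^{\rm tot}-\tau_i\le\pi_m(\emptyset)\le\varepsilon/2$, and Corollary 1 applies with $\varepsilon/2$. ∎

**Example 2.** Let $\mu$ be uniform, and consider the periodic spline kernel $k(x,y)=1+\frac12B_2(|x-y|)$, with $B_2(t)=t^2-t+\frac16$. Here $T_0$ inverts $-\partial^2$ on periodic zero mean functions, so H1 holds with $p=2$. Since $\|k_0(x,\cdot)\|^2=1/720$ for all $x$, there is only one one-point table. For any design and any observations, all but $C\varepsilon^{-a}\log n$ variables satisfy
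$$\Big|\tau_i-\frac{\gamma_i^2}{720+\gamma_i^2}\Big|<\varepsilon .$$
These indices can thus be read from the weights without consulting the observations.

## 5. The case of the Gaussian kernel

In this section $k(x,y)=e^{-(x-y)^2}$, the measures are uniform, all $\gamma_i=1$, and $C,C_1,C_2$ are absolute constants.

**Proposition 6.** *Let $\pi$ be a probability distribution carried by $q$ subsets of $\{1,\dots,d\}$, and let $0<\varepsilon<1$. There is a model $m$ with at most $Cqd\log(2qd/\varepsilon)$ points such that $\mathrm{TV}(\pi_m,\pi)\le\varepsilon$.*

*Proof.* We have $k_0(z,\cdot)=\Pi k(z,\cdot)$, where $\Pi h=h-\mu(h)R/\mu(R)$ is a bounded operator with zero mean values. So $z\mapsto s_z$ extends to an entire $L^2$-valued function, with $1\le\|s_z\|\le Ce^{|z|^2}$. For large real $v$,
$$\|k_0(-v,\cdot)\|\le Ce^{-v^2},\qquad\|k_0(\mathrm iv,\cdot)\|\ge e^{v^2}/C.\tag{8}$$
The second bound holds because $k(\mathrm iv,y)=e^{v^2}e^{2\mathrm ivy-y^2}$, where the last factor has constant norm and a mean that tends to zero.

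Put $\eta=\varepsilon/(8\sqrt q)$ and $v^2=\log(C_1d/\eta)$, with $C_1$ large. Fix a subset $I$. Define a curve by $x_i(t)=t$ for $i\in I$ and $x_i(t)=t^2/v$ for $i\notin I$. It lies in $[0,1]^d$ for $t\in[0,1]$.

Let $F(t)=K(\mathbf x(t),\cdot)$. The coordinates of $\mathbf x(\mathrm iv)$ are $\mathrm iv$ on $I$ and $-v$ elsewhere. By (8), the unit vector $\Phi=F(\mathrm iv)/\|F(\mathrm iv)\|$ satisfies
$$\|\Phi-\Phi_I\|^2\le Cde^{-2v^2}\le\eta^2 .$$

Let $P$ be the Lagrange polynomial of $F$ at distinct nodes $t_1,\dots,t_r\in[0,1]$. Hermite's formula gives
$$F(\mathrm iv)-P(\mathrm iv)=\frac1{2\pi\mathrm i}\oint_{|t|=5v}\frac{F(t)}{t-\mathrm iv}\prod_{j=1}^r\frac{\mathrm iv-t_j}{t-t_j}\,dt .$$
On the contour, $|x_i(t)|\le25v$, so $\|F(t)\|\le e^{C_2dv^2}$. Each factor of the product has modulus at most $1/2$. The error therefore has norm at most $\eta$ for some $r\le Cdv^2$.

Thus $h=P(\mathrm iv)/\|F(\mathrm iv)\|$ is a complex combination of $F(t_1),\dots,F(t_r)$ with $\|h\|\ge1-\eta$ and $\|h-h_I\|\le2\eta$. Its real part or its imaginary part has norm at least $1/2$. Normalizing that part gives an $r$-point model $h^I$ within $4\eta$ of the ANOVA subspace indexed by $I$, hence within $8\eta$ of a unit vector $e^I$ of that subspace.

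The unit vector $e=\sum_I\sqrt{\pi(I)}\,e^I$ has table $\pi$. The model $m=\sum_I\sqrt{\pi(I)}\,h^I$ has at most $qr$ points and satisfies $\|m-e\|\le8\eta\sqrt q=\varepsilon$. We conclude by (1). ∎

Interpolating along a curve of product vectors is a classical device in the study of tensor rank [3]. Here it reaches sections centered far outside the input domain.

By Carathéodory's theorem, the total indices of any nonconstant function are those of a distribution on at most $d+1$ nonempty subsets. They are therefore attained within $\varepsilon$ by a model with $O(d^2\log(2d/\varepsilon))$ points.

The contrast is already visible for a single main effect. A model with $S_{\{1\}}\ge1/2$ exists with $O(d\log d)$ points for the Gaussian kernel. By Corollary 3, it requires exponentially many points for the Matérn $3/2$ kernel. Note that Proposition 6 uses specially chosen observations, and says nothing about the accuracy of the Gaussian model for a given function.

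## 6. Concluding remarks

For the finitely smooth kernels considered here, and with subexponentially many observations, the sensitivity indices of the best predictor are essentially mixtures of those that a single observation would give. The bounds are deterministic and uniform in the weights. They therefore cover adaptive designs, any regularization parameter, and weights estimated from the data. In high dimension, a total index can be moved away from its interval for more than a few variables only by changing the kernel.

Propositions 1 to 4 use only facts (a), (b) and (c) about the sections. For the kernels of Example 1, they also hold for the usual tensor product kernel, with $s_x=k(x,\cdot)$, $\beta=1$ and $\theta(x)=\|s_x-\mu(s_x)\|^2/\|s_x\|^2$. They do not apply to kernels with a separate variance for each order of interaction [7, 13], which include additive kernels. This is an argument for such kernels when many small main effects are expected.

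The constants in our proofs are large, and the results make no numerical claim about examples with a handful of variables. We have not determined the best exponent $a$, nor treated Matérn kernels whose smoothness is not a half-integer.
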